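# Which Subsamples Suffice for Adaptive Data Analysis?

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanc (STOC, 2023) showed that a dataset of size $n$ supports about $(n/w)^2$ adaptively chosen queries, provided each one reads a uniformly random set of $w$ rows and returns few bits. Many common subsamples, such as a fold of a split or a run of consecutive rows, are far from uniform. We ask whether the guarantee depends only on the probability with which each row is read.

For any single way of subsampling, it does. For an analyst who switches among $L$ ways, the information revealed can grow by a factor of $\Theta(L)$, and no more. One consequence is that contiguous batches of varying length are worse than uniform subsamples by exactly a factor of $\Theta(\log n)$.

With unlimited switching, the quadratic guarantee is false. An analyst who reorders the rows before each query, and is answered on a hidden random one of $k$ equal batches, can overfit after $O(k^{3/2}\log k)$ one-bit queries rather than $\Omega(k^2)$. The attack uses local decoding over a finite affine plane. We also show that switching costs only a logarithmic factor if no two rows are positively correlated in the subsample.

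## 1 Introduction

An analyst who chooses each query after seeing earlier answers may end up describing the dataset rather than the population. The theory of *adaptive data analysis* studies how many queries can be answered before this happens [DFHPRR15, HU14, SU15]. Most solutions add calibrated noise to the answers.

Blanc [Bla23, Bla25] found that no added noise is needed. Suppose each query is evaluated on $w$ of the $n$ rows, chosen uniformly and secretly, and returns one bit. Then each answer reveals $O(w/n)$ information about the dataset on average, and $\Omega((n/w)^2)$ queries remain unbiased.

Much of the appeal of this result is that analysts subsample already. However, they often do so by taking a random fold, cluster, or block of consecutive rows, and they change the folds or the block length as they go. Each row is still read with probability $w/n$. This leads to our question.

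> *Does it matter how the subsample is drawn, as long as each row is unlikely to be in it?*

**Our approach.** We treat the way of subsampling as part of the query. It turns out that no way of subsampling is harmful by itself, but changing between them can be. For upper bounds, we adapt Blanc's stability argument by conditioning on a union of subsamples. For attacks, we use answers obtained under one split to make the folds of the next split agree on an unknown bit.

### 1.1 Main results

Throughout, the sample $S=(S_1,\dots,S_n)$ has independent rows.

**Definition 1 (Samplers and queries).** A *sampler* is a distribution $\mu$ over tuples $B$ of distinct indices in $[n]$. Its *rate* is $\max_i\Pr[i\in B]$. A *query* consists of a sampler and a function $\phi$ with finite range $Y$. It is answered by drawing a fresh $B\sim\mu$ and revealing only $\phi(B,S_B)$. The query is *anonymous* if $\phi$ depends only on $S_B$.

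For $n=kw$, a *$k$-fold split* is the uniform distribution over $k$ disjoint tuples of length $w$, called *folds*. Its rate is $1/k$.

Blanc's subsampling queries are the anonymous queries whose sampler is uniform over $w$-tuples. We write $p_t$ and $Y_t$ for the rate and range of the $t$-th query, and $y$ for the sequence of all answers.

**Theorem 1 (Any short list of samplers suffices).** *If every sampler the analyst uses comes from a fixed list of $L$ samplers, then*
$$I(S;y)\le 4L\cdot \mathbb E\Big[\sum_t p_t(|Y_t|-1)\Big].$$

For $L=1$, this extends the bound of [Bla25, Theorem 2] to every sampler, with the same constant. Define the *bias* of a one-bit query as the absolute difference between its probability of answering $1$ on $S$ and on a fresh sample.

**Corollary 2 (Low bias).** *Suppose the analyst asks $T$ one-bit queries using a fixed list of $L$ samplers of rate at most $1/k$. The expected square of the largest bias is at most $4LT/k^2+\ln(3T)/k$.*

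If all queries are fixed in advance, the factor $L$ can be dropped. The answers are then independent given $S$, so $I(S;y)\le\sum_t I(S;y_t)$, and Theorem 1 with $L=1$ bounds each term. For adaptive analysts the factor is necessary, even if the samplers are chosen at random.

**Theorem 3 (The factor $L$ is necessary).** *Let $1\le L\le k$, and give the analyst $L$ independent, uniformly random $k$-fold splits. With probability at least $1-k^{2L}/n$ over the splits, the analyst can recover any $S\in\{0,1\}^n$ with at most $168\,nk/L$ one-bit queries in expectation.*

By Theorem 1, recovering a uniform $S\in\{0,1\}^n$ takes at least $nk\ln 2/(4L)$ queries in expectation. Both theorems are therefore tight up to constants.

We next let the analyst choose a new split for each query. This amounts to reordering the rows, without looking at them, before a random batch is drawn. The following theorem makes no other change to Blanc's model: the rows are i.i.d. and the queries are anonymous.

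**Theorem 4 (Re-splitting breaks the quadratic guarantee).** *Let $k$ be sufficiently large, $w\ge k^2$, and $n=kw$. There are a distribution $\mathcal D$ on $\{0,1\}^2$ and an analyst who asks $O(k^{3/2}\log k)$ anonymous one-bit queries to $S\sim\mathcal D^n$, each using a $k$-fold split, such that the last query has bias $1/2$ with probability at least $0.9$.*

Thus $T$ queries can require $n\ge wT^{2/3-o(1)}$, whereas $n=O(w\sqrt T)$ suffices for uniform subsamples or for one fixed split. Queries that see their row numbers can go on to recover the entire sample.

**Theorem 5 (Reconstruction).** *Let $n=kw$ with $w\ge4$. An analyst using $k$-fold splits can recover any $S\in\{0,1\}^n$ with at most $4n+24nk/\sqrt w$ one-bit queries in expectation.*

For $w\ge n^{2/3}$ this is $O(n)$ queries. Up to a constant, that is the number needed when every query sees the whole dataset.

Our last general result identifies samplers that can be switched freely. Let $\lambda(\mu)$ be the largest eigenvalue of the covariance matrix of $(\mathbf 1[i\in B])_{i\in[n]}$, or $1/n$ if that is larger.

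**Theorem 6 (Weakly correlated samplers compose).** *Let $n\ge2$. For arbitrary adaptively chosen samplers $\mu_t$ of rate at most $1/2$,*
$$I(S;y)\le 35\ln n\cdot\mathbb E\Big[\sum_t\lambda(\mu_t)(|Y_t|-1)\Big].$$
*Moreover, let $\mu$ have rate $p\ge 1/n$. If no two of the events $i\in B$ are positively correlated, then $\lambda(\mu)\le2p$. If $|B|\le w$ always, then $\lambda(\mu)\le wp$.*

Table 1 compares these settings.

| Samplers | Queries needed |
|---|---|
| Uniform [Bla25] | $\Omega(nk)$ |
| Any one sampler | $\Omega(nk)$ |
| Any samplers, non-adaptive analyst | $\Omega(nk)$ |
| Any samplers without positive correlations | $\Omega(nk/\log n)$ |
| $L\le k$ random splits, $n\gg k^{2L}$ | $\Theta(nk/L)$ |
| Arbitrary splits | $O(n+nk/\sqrt w)$ and $\Omega(n+nk/(w\log n))$ |

*Table 1: The expected number of one-bit queries needed to recover $n$ uniform bits, when subsamples have size $w=n/k$ and rate $1/k\le 1/2$.*

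We do not determine the exact exponents for arbitrary splits. In the setting of Theorem 4, we show that $\frac14k\ln k$ queries are always safe (Proposition 11). The true threshold lies between $k\log k$ and $k^{3/2}\log k$, up to constants.

### 1.2 An application to contiguous batches

A *window of length $w$* is the sampler that returns $(s,s+1,\dots,s+w-1)$ modulo $n$ for a uniform $s$. It needs only one random access to the data. By Theorem 1, windows of one fixed length enjoy Blanc's bound.

With uniform subsamples, Blanc's bound also lets $w$ vary between queries at no cost, so recovering $n$ bits requires reading $\Omega(n^2)$ rows in total. With windows, varying $w$ costs exactly a logarithmic factor.

**Theorem 7 (Windows of varying length).** *For windows of adaptively chosen lengths $w_t$,*
$$I(S;y)\le \frac{8(\lceil\log_2n\rceil+1)}{n}\cdot\mathbb E\Big[\sum_tw_t(|Y_t|-1)\Big].$$
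*Conversely, if $n$ is a power of two, one-bit window queries can recover any $S\in\{0,1\}^n$ with $\mathbb E[\sum_tw_t]\le128n^2/(\log_2n+1)$.*

### 1.3 Other related work

Our upper bounds follow Feldman and Steinke [FS18], who leave out one row, and Blanc [Bla25], who leaves out a uniform set of rows. The new step in Theorem 1 is the choice of that set. For uniform subsamples, Theorem 6 corresponds to the bound in the conference version [Bla23]. We show that a bound of this kind needs only the sampler's second moments. The median mechanisms of [FS17, Bla25] split the data once and keep that split.

The closest precursor of our attacks is due to Rogers, Roth, Smith, and Thakkar [RRST16]. They release a short syndrome of the dataset, after which a specially built differentially private algorithm reveals all of it. Nissim et al. [NSSSU18] give further algorithms that generalize separately but not together. Our attacks also begin by learning parity checks. However, every step, including learning the checks, must be a one-bit query on a hidden subsample.

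Recovering a symbol from many disjoint sets is the idea behind majority-logic decoding [Ree54] and locally decodable codes [KT00]. Doing so in stages appears in [Ree54, RH73]. We use the code whose checks are the lines of a plane over $\mathbb F_{2^h}$. Its small redundancy is classical [GM66], and it is a basic example of a lifted code [GKS13]. The additional property we need is that its checks can themselves be learned from many disjoint sets.

In differential privacy, cluster sampling need not amplify privacy [BDGM20]. By Theorem 1, a fixed cluster design nevertheless gives the full generalization guarantee.

## 2 Technical overview

### 2.1 Why one sampler suffices

Blanc bounds information by predicting each answer from a uniform half $S_J$ of the sample. A uniform half is unlikely to contain even one entire fold of a split, so it cannot predict, say, the parity of a random fold.

We instead let $J$ be the union of about $1/(2p)$ independent draws from the sampler, where $p$ is its rate. Each row is still left out with probability at least $1/2$, and $S_J$ provides about $1/(2p)$ independent answers to any query.

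The same $J$ must serve for all queries. With $L$ samplers, each gets only a $1/L$ share of $J$, which is the source of the factor $L$.

### 2.2 How switching helps the analyst

Let $x$ be a vector of unknown bits. A parity of $x$ that lies inside one fold takes about $k$ queries to learn, because we must wait for that fold to be drawn. Now suppose $G$ folds each contain a parity, and the differences between these parities are already known. Then any of the $G$ folds reveals all of them, and we wait only about $k/G$ queries.

The differences cross the folds, so they must have been learned under other splits. The analyst therefore wants an order in which to learn parities that makes $\sum 1/G$ small.

Reed's decoder gives a first example. Index $K=2^h$ bits by $\mathbb F_2^h$, and learn the parities of subcubes in order of increasing codimension. The $2^d$ parallel subcubes of codimension $d$ have known differences. This gives $\sum1/G=\sum_d\binom hd2^{-d}\approx K^{0.585}$.

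In Section 6 we reduce this to $3\sqrt K$. We arrange the bits in an affine plane of characteristic two and run Reed's decoder on the parallel lines of each direction. Most of the parities that arise are linearly dependent and can be skipped. Once all line parities are known, each bit can be read from any of $\sqrt K$ disjoint sets.

Taking $K\approx k$, the analyst learns $k$ bits with $O(k^{3/2})$ queries. That is enough to put a known bit at the front of every fold.

## 3 Notation and key definitions

All domains are discrete and information is measured in nats. We write $P_\phi(S)$ for the distribution of the answer to a query $\phi$ on $S$, leaving the sampler implicit. We write $d_{\mathrm{KL}}$ for KL divergence and $\mathrm{kl}(a\|b)$ for its value on Bernoulli distributions with means $a$ and $b$.

The analyst knows the samplers but never sees the tuples drawn from them. It may stop at a random time that is almost surely finite. For upper bounds, we condition on its coins and treat it as deterministic.

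We use three standard facts.

- **Prediction bounds information.** For any distribution $Q(C)$ determined by $C$, we have $I(A;Z\mid C)\le\mathbb E\, d_{\mathrm{KL}}(\mathrm{Law}(Z\mid A,C)\,\|\,Q(C))$.
- **Donsker–Varadhan.** If $S'$ is a copy of $S$ independent of $y$, then $\mathbb E f(S,y)\le I(S;y)+\ln\mathbb E e^{f(S',y)}$ for every nonnegative $f$.
- **Finner's inequality [Fin92].** Let each $g_B\ge0$ depend only on $S_B$, and let $c_B\ge0$ satisfy $\sum_{B\ni i}c_B\le1$ for all $i$. Then $\mathbb E\prod_Bg_B^{c_B}\le\prod_B(\mathbb Eg_B)^{c_B}$.

## 4 Bounding the information revealed by general samplers

Theorems 1 and 6 both follow from the next lemma. When $J$ is uniform of a fixed size, it is Blanc's leave-many-out bound.

**Lemma 8 (Leaving out an arbitrary random set).** *Let $\omega$ be independent of $(S,y)$, and let $J=J(\omega)\subseteq[n]$ satisfy $\Pr[i\notin J]\ge\gamma>0$ for all $i$. Suppose every query $\phi$ the analyst may ask has a predictor $Q_\phi$ such that, for every fixed $S$,*
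$$\mathbb E_\omega\, d_{\mathrm{KL}}\big(P_\phi(S)\,\|\,Q_\phi(\omega,S_J)\big)\le\varepsilon(\phi).$$
*Then $I(S;y)\le\gamma^{-1}\,\mathbb E[\sum_t\varepsilon(\phi_t)]$.*

*Proof.* By truncating and taking a limit, we may assume the number of queries is bounded. Fix $\omega$. Since the rows are independent, $I(S_i;y\mid S_A)=I(S_i;y,S_A)$ whenever $i\notin A$, and this is nondecreasing in $A$. Hence
$$
\begin{aligned}
\sum_{i\notin J}I(S_i;y\mid S_{<i})
&\le\sum_{i\notin J}I(S_i;y\mid S_{<i},S_J)\\
&=I(S;y\mid S_J)\\
&=\sum_tI(S;y_t\mid S_J,y_{<t})\\
&\le\mathbb E\sum_t d_{\mathrm{KL}}\big(P_{\phi_t}(S)\,\|\,Q_{\phi_t}(\omega,S_J)\big).
\end{aligned}
$$
The equalities are chain rules. The last line holds because $\phi_t$ is determined by $y_{<t}$.

Now average over $\omega$. The left side becomes at least $\gamma\sum_iI(S_i;y\mid S_{<i})=\gamma I(S;y)$. The right side becomes at most $\mathbb E\sum_t\varepsilon(\phi_t)$, since $\omega$ is independent of $(S,y)$. ∎

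### 4.1 A fixed list of samplers: Proof of Theorem 1

For each sampler $\mu$ on the list, of rate $p>0$, draw $\ell_\mu=\lfloor1/(2Lp)\rfloor$ independent tuples from $\mu$. Samplers of rate zero read no rows and can be predicted exactly. Let $\omega$ be the collection of all these tuples and $J$ their union. By a union bound, $\Pr[i\in J]\le1/2$ for every $i$.

Fix $S$ and a query $\phi$ with sampler $\mu$ and range size $r$. Write $P=P_\phi(S)$ and $\ell=\ell_\mu$. Given $(\omega,S_J)$, we can evaluate $\phi$ on the $\ell$ tuples drawn from $\mu$. The number $N_z$ of evaluations equal to $z$ has distribution $\mathrm{Bin}(\ell,P(z))$.

We predict with the add-one estimator $Q(z)=(N_z+1)/(\ell+r)$ and bound its error as in [Bla25]. For $P(z)>0$,
$$\mathbb E\frac1{N_z+1}=\frac{1-(1-P(z))^{\ell+1}}{(\ell+1)P(z)}\le\frac1{(\ell+1)P(z)}.$$
Using $\ln u\le u-1$,
$$\mathbb E\,d_{\mathrm{KL}}(P\|Q)\le\sum_zP(z)\Big(\mathbb E\frac{P(z)(\ell+r)}{N_z+1}-1\Big)\le\frac{r-1}{\ell+1}\le2Lp(r-1).$$
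Lemma 8 with $\gamma=1/2$ completes the proof. ∎

### 4.2 Weakly correlated samplers: Proof of Theorem 6

We apply Lemma 8 with $J=[n]\setminus\{i\}$ for a uniform $i$, so $\gamma=1/n$. Fix $S$ and a query with range size $r\ge2$; a query with $r=1$ is predicted exactly. Write $P$ for its answer distribution and $\lambda=\lambda(\mu)$.

Let $Q_i$ be the answer distribution conditioned on $i\notin B$. It does not depend on $S_i$. Our predictor is
$$\widetilde Q_i(z)=\frac{Q_i(z)+\eta}{1+r\eta},\qquad\text{where }\eta=n^{-2}.$$
It suffices to prove that $\sum_id_{\mathrm{KL}}(P\|\widetilde Q_i)\le35\lambda(r-1)\ln n$.

Let $f_z(B)$ indicate that the answer is $z$. Then
$$P(z)-Q_i(z)=\frac{\mathrm{Cov}(\mathbf 1[i\in B],f_z)}{\Pr[i\notin B]}.$$
For any unit vector $u$, Cauchy–Schwarz gives $\mathrm{Cov}(\sum_{i\in B}u_i,f_z)^2\le\lambda\,\mathrm{Var}(f_z)$. Maximizing over $u$ yields
$$\sum_i\mathrm{Cov}(\mathbf 1[i\in B],f_z)^2\le\lambda P(z)(1-P(z)).$$
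From now on, $z$ ranges over the support of $P$, which contains that of each $Q_i$. Since $\Pr[i\notin B]\ge1/2$,
$$\sum_i\sum_z\frac{(P(z)-Q_i(z))^2}{P(z)}\le4\lambda(r-1).\tag{1}$$

Next,
$$d_{\mathrm{KL}}(P\|\widetilde Q_i)\le r\eta+\sum_z\Big[P(z)\ln\frac{P(z)}{Q_i(z)+\eta}-P(z)+Q_i(z)\Big].$$
Each bracket is at most $8\ln n\cdot(P(z)-Q_i(z))^2/P(z)$. If $Q_i(z)\ge P(z)/2$, this follows from $a-1-\ln a\le(a-1)^2$ for $a\ge1/2$. Otherwise, the bracket is at most $2P(z)\ln n$, while $(P(z)-Q_i(z))^2\ge P(z)^2/4$.

Summing over $i$ and using (1),
$$\sum_id_{\mathrm{KL}}(P\|\widetilde Q_i)\le \frac rn+32\lambda(r-1)\ln n\le35\lambda(r-1)\ln n,$$
where the last step uses $\lambda\ge1/n$ and $3\ln n\ge2$.

It remains to bound $\lambda$. Let $\Sigma$ be the covariance matrix, $u$ a unit vector, and $|u|$ its entrywise absolute value. If the off-diagonal entries of $\Sigma$ are nonpositive, then
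$$u^\top\Sigma u\le u^\top\Sigma u+|u|^\top\Sigma|u|\le2\sum_i\Sigma_{ii}u_i^2\le2p.$$
If $|B|\le w$, then $u^\top\Sigma u\le\mathbb E(\sum_{i\in B}u_i)^2\le w\,\mathbb E\sum_{i\in B}u_i^2\le wp$. ∎

## 5 Converting information bounds into bias bounds

For a one-bit query $\phi$, let $F_\phi(S)$ be the probability that it answers $1$ on $S$. Let $\bar F_\phi$ be the expectation of $F_\phi$ on a fresh sample, so that the bias is $|F_\phi(S)-\bar F_\phi|$.

The next lemma combines the tail bound of Gavinsky, Lovett, Saks, and Srinivasan [GLSS15] with the change of measure used by Russo and Zou [RZ16].

**Lemma 9.** *Let $\phi_1,\dots,\phi_M$ be one-bit queries of rate at most $p$, chosen as a function of $y$. Then*
$$\mathbb E\max_j\mathrm{kl}\big(F_{\phi_j}(S)\,\|\,\bar F_{\phi_j}\big)\le2p\,\big(I(S;y)+\ln(3M)\big).$$

*Proof.* First fix a query $\phi$ with sampler $\mu$, and drop the subscript on $F$. For any real $\theta$, apply Finner's inequality with $c_B=\mu(B)/p$ and then the AM–GM inequality:
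$$\mathbb Ee^{\theta F(S)/p}\le\prod_B\big(\mathbb Ee^{\theta\phi(B,S_B)}\big)^{\mu(B)/p}\le(1-\bar F+\bar Fe^\theta)^{1/p}.$$
Chernoff's method on each side of $\bar F$ gives $\Pr[\mathrm{kl}(F(S)\|\bar F)\ge pu]\le2e^{-u}$ for $u\ge0$. Integrating,
$$\mathbb E\exp\Big(\frac{\mathrm{kl}(F(S)\|\bar F)}{2p}\Big)\le1+\int_0^\infty e^{-u/2}\,du=3.$$
For the maximum over $M$ fixed queries, this exponential moment is at most $3M$. The lemma follows from Donsker–Varadhan. ∎

Pinsker's inequality, $\mathrm{kl}(a\|b)\ge2(a-b)^2$, now gives the following.

**Corollary 10.** *In the setting of Lemma 9, the expected square of the largest bias is at most $p\,(I(S;y)+\ln(3M))$.*

Corollary 2 follows by combining this with Theorem 1. Lemma 9 also gives a guarantee with no restriction on switching.

**Proposition 11.** *For $T\le\frac14k\ln k$ one-bit queries with arbitrary samplers of rate at most $1/k$, the expected square of the largest bias is $O(k^{-1/2})$.*

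*Proof.* Let $I_t=I(S;y_{\le t})$. Predict $y_t$ by a Bernoulli distribution with mean $\bar F_{\phi_t}$, and apply Lemma 9 to the transcript $y_{<t}$. This gives
$$I_t-I_{t-1}\le\frac2k(I_{t-1}+\ln3).$$
Hence $I_T+\ln3\le e^{2T/k}\ln3\le\sqrt k\ln3$. Now apply Corollary 10. ∎

## 6 Overfitting by re-splitting

All of our attacks share a common form. For unknown bits $x\in\mathbb F_2^K$, the *parity* of a vector $v\in\mathbb F_2^K$ is $\langle v,x\rangle$.

**Definition 2 (Decoding plan).** A *plan* is a sequence of *steps*. Each step is a list $v_1,\dots,v_G$ of vectors with pairwise disjoint supports, such that every $v_j-v_1$ is spanned by the vectors of earlier steps. We call $G$ the *multiplicity* of the step. The *weight* of the plan is the sum of $1/G$ over its steps. A plan is *complete* if its vectors span $\mathbb F_2^K$.

**Lemma 12 (Executing a step).** *Let $v_1,\dots,v_G$ be a step, and suppose the parities from earlier steps are known. Let $E_1,\dots,E_G$ be disjoint sets of tuples, each of probability $\rho$ under a sampler $\mu$, such that every tuple in $E_j$ contains the support of $v_j$. Then all $G$ parities can be learned without error using at most $2/(G\rho)$ one-bit queries with sampler $\mu$ in expectation.*

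*Proof.* The offsets $c_j=\langle v_j-v_1,x\rangle$ are known. For $b\in\mathbb F_2$, let $\phi_b$ answer $1$ exactly when $B\in E_j$ and $\langle v_j,x\rangle-c_j=b$ for some $j$.

If $b=\langle v_1,x\rangle$, this query answers $1$ with probability $G\rho$. Otherwise it never does. Alternate between $\phi_0$ and $\phi_1$ until one answers $1$. This determines $\langle v_1,x\rangle$, and the offsets determine the rest. ∎

**Lemma 13 (A light plan).** *Let $q\ge2$ be a power of two and $K=q^2$. There is a complete plan for $\mathbb F_2^K$ with $K$ steps and weight at most $3q$. Each step has multiplicity at most $q$, and the vectors within a step have supports of equal size.*

We first derive the two attacks from Lemma 13, and then prove it.

### 6.1 Reconstruction: Proof of Theorem 5

Let $K$ be the largest power of four with $K\le w$. Cover the rows by at most $2n/K$ sets of size $K$, and run the plan of Lemma 13 on each.

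For a step of multiplicity $G$, put the supports of $\min(G,k)$ of its vectors into distinct folds, and complete the split arbitrarily. This is possible because the supports are disjoint and have size at most $w$. By Lemma 12, learning their parities takes at most $2k/\min(G,k)\le2+2k/G$ queries in expectation. The other parities in the step follow from the known differences.

Each set therefore takes at most $2K+6k\sqrt K$ queries in expectation. The total is at most $4n+12nk/\sqrt K$, and $K>w/4$. ∎

### 6.2 Anonymous queries: Proof of Theorem 4

An anonymous query cannot tell which fold it was given. We get around this by starting the relevant folds with rows whose contents are known to be unusual.

Each row consists of a uniform *bit* and an independent *flag*, which is set with probability $1/(2k)$. Let $K=q^2$ be a power of four with $4k\le K<16k$, and let $R=\lceil2\log_2k\rceil$. A *segment* is a tuple of $k$ rows. A *header* is a list of $R$ disjoint segments. It is *live* if each of its segments contains a set flag.

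Reserve the following disjoint collections of rows:

- $K$ *target* rows, whose bits form $x$;
- $k$ *dummy* headers;
- $4kqR$ *trial* segments.

These use $O(k^{5/2}\log k)$ rows, which is less than $n$ for large $k$. For large $k$ we also have $q\le k$ and $Rk+K\le w$. In each split below, we specify only a prefix of each fold and fill in the remainder arbitrarily.

**Finding live headers.** For each trial segment, put its rows at the front of the $k$ folds and ask for the flag of the first row. These $4kqR$ answers are independent, and each equals $1$ with probability $1/(2k)$. An answer of $1$ certifies that the segment contains a set flag.

By a Chernoff bound, at least $qR$ segments are certified with probability $1-o(1)$. Assemble them into $q$ disjoint live headers.

A dummy segment contains a set flag with probability at most $1/2$. Thus, with probability at least $1-k2^{-R}\ge1-1/k$, no dummy header is live. Assume from now on that both of these events occur.

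**Running the plan.** Consider a step of the plan from Lemma 13, with multiplicity $G$ and support size $u$. The offsets are known, so the analyst can select at least $G/2$ of its vectors that have the same parity.

For each selected vector, form a fold that starts with its own live header, followed by the vector's support. Start every other fold with a dummy header. Let $\phi_b$ answer $1$ exactly when its first $Rk$ rows form a live header and the bits of its next $u$ rows sum to $b$. This query is anonymous.

For the correct $b$, the query answers $1$ with probability at least $G/(2k)$. For the other value it never does. Alternating between the two completes the step in at most $4k/G$ queries in expectation.

The whole plan takes at most $12kq$ queries in expectation. Abort it after $240kq$ queries, which by Markov's inequality happens with probability at most $0.05$.

**The biased query.** With probability $1-o(1)$, at least $k$ of the $K\ge4k$ target bits equal $1$. Put $k$ such rows at the front of the folds and ask for the bit of the first row. This query answers $1$ on every fold, but with probability only $1/2$ on a fresh sample.

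The attack succeeds with probability at least $0.95-o(1)$. It asks at most $4kqR+240kq+1=O(k^{3/2}\log k)$ queries. ∎

### 6.3 A plan from the affine plane: Proof of Lemma 13

Write $q=2^h$ and index the coordinates by $(\alpha,\beta)\in\mathbb F_q^2$. Vectors are then functions $\mathbb F_q^2\to\mathbb F_2$. For $a\in\mathbb F_q$, define
$$\pi_a(\alpha,\beta)=\alpha+a\beta.$$
The fibers of $\pi_a$ are parallel lines.

Fix an $\mathbb F_2$-basis of $\mathbb F_q$, so that each $z\in\mathbb F_q$ has coordinates $z_1,\dots,z_h\in\mathbb F_2$. Set $V_{-1}=\{0\}$, and for $0\le d\le h$ define
$$V_d=\mathrm{span}_{\mathbb F_2}\big\{g\circ\pi_a\;:\;a\in\mathbb F_q,\ g\in\mathbb F_2[z_1,\dots,z_h],\ \deg g\le d\big\}.$$
Although there are $q$ directions, the following claim shows that degree $j$ contributes as if there were only $2^j$. It is the usual monomial count for this code, taken one degree at a time.

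**Claim 14.** $\dim V_d\le\sum_{j\le d}\binom hj2^j$.

*Proof.* Each coordinate $z_i$ is an $\mathbb F_2$-linear function of $z$, and hence an $\mathbb F_q$-linear combination of $z^{2^0},\dots,z^{2^{h-1}}$. So any $g$ of degree at most $d$ is a combination of products of at most $d$ such powers.

Repeated factors can be merged using $z^{2^s}z^{2^s}=z^{2^{s+1}}$ and $z^{2^h}=z$. As a function on $\mathbb F_q$, $g$ is therefore a combination of the products $\prod_{s\in E}z^{2^s}$ with $E\subseteq\{0,\dots,h-1\}$ and $|E|\le d$.

Substituting $z=\alpha+a\beta$ turns such a product into
$$\prod_{s\in E}\big(\alpha^{2^s}+a^{2^s}\beta^{2^s}\big).$$
For every $a$, this lies in the $\mathbb F_q$-span of the same $2^{|E|}$ monomials in $\alpha$ and $\beta$. Thus $V_d$ is contained in an $\mathbb F_q$-space of dimension at most $\sum_{j\le d}\binom hj2^j$. Vectors over $\mathbb F_2$ that are linearly independent remain so over $\mathbb F_q$, which proves the claim. ∎

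**Learning the lines.** For $d=0,\dots,h$ in turn, we extend the span of the plan from $V_{d-1}$ to $V_d$. For $a\in\mathbb F_q$ and $A\subseteq[h]$ of size $d$, consider the $2^d$ vectors
$$v_c=\Big(\prod_{i\in A}(z_i+c_i+1)\Big)\circ\pi_a,\qquad c\in\mathbb F_2^A.$$
The vector $v_c$ indicates the points at which $\pi_a$ agrees with $c$ on $A$. These supports are disjoint and have equal size.

The polynomials defining the $v_c$ all have the same degree-$d$ term, $\prod_{i\in A}z_i$. Their differences therefore lie in $V_{d-1}$, and so they form a valid step of multiplicity $2^d$.

Such a step increases the dimension by at most one, and all of these steps together with $V_{d-1}$ span $V_d$. Go through them and keep only those that increase the dimension. We keep at most $\dim V_d$ steps. By Claim 14, their total weight over all $d$ is at most
$$\sum_{d=0}^h2^{-d}\sum_{j\le d}\binom hj2^j=\sum_{j=0}^h\binom hj\sum_{d=j}^h2^{j-d}\le2q.$$

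**Learning the points.** Every function $\mathbb F_2^h\to\mathbb F_2$ has degree at most $h$. Hence $V_h$ contains the indicator of every fiber of every $\pi_a$.

Consider a point $P$ whose unit vector $e_P$ is not yet spanned. Let $\ell_a$ be the fiber of $\pi_a$ through $P$. Two of these $q$ lines meet only at $P$, so the vectors $\mathbf 1_{\ell_a}-e_P$ have disjoint supports of size $q-1$. Their differences lie in $V_h$. They therefore form a step of multiplicity $q$, which adds exactly $e_P$ to the span.

At most $q^2$ such steps complete the plan, and their total weight is at most $q$. Every step of the plan adds one dimension, so there are exactly $K$ steps. ∎

## 7 Matching the upper bounds

### 7.1 Random splits: Proof of Theorem 3

Label each row by the element of $[k]^L$ that records its fold in each split. The number of rows with a given label has mean $n/k^L$. Its variance is at most its mean, because two distinct rows both receive that label with probability at most $k^{-2L}$.

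By Chebyshev's inequality and a union bound, with probability at least $1-k^{2L}/n$ no label occurs more than $2n/k^L$ times. In that case, after adding imaginary rows known to be zero, we can arrange the rows into at most $2n/k^L$ copies of the grid $[k]^L$. It suffices to recover one copy with at most $84k^{L+1}/L$ queries in expectation.

A *level-$j$ cell* consists of the grid points with given first $j$ coordinates. We construct lists of vectors $\mathcal F_L,\dots,\mathcal F_0$. Each vector of $\mathcal F_j$ is assigned to a level-$j$ cell that contains its support, and all level-$j$ cells receive equally many vectors. We begin with $\mathcal F_L$, the list of unit vectors.

For $j=L,\dots,1$, let $G_j=\lceil j/4\rceil\le k$. Partition $[k]$ into $g_j=\lfloor k/G_j\rfloor$ classes, each of size at least $G_j$. Within each level-$(j-1)$ cell, do the following for every class $C$ and every index $s$.

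1. Form a *level-$j$ group* by taking the $s$-th vector from each child cell whose $j$-th coordinate is in $C$.
2. Add to $\mathcal F_{j-1}$ the $|C|-1$ differences between the group's first vector and its other vectors.

The level-$j$ groups partition $\mathcal F_j$. Since $G_1=1$, the list $\mathcal F_0$ is empty. Listing the groups by increasing level therefore gives a complete plan.

The vectors of a level-$j$ group lie in distinct folds of split $j$. By Lemma 12, the group takes at most $2k/G_j$ queries in expectation.

It remains to count the groups. Since $g_j/k\ge1/(2G_j)\ge2/(j+3)$,
$$|\mathcal F_{j-1}|=\Big(1-\frac{g_j}k\Big)|\mathcal F_j|\le\frac{j+1}{j+3}|\mathcal F_j|.$$
Telescoping and using $j\le4G_j$,
$$|\mathcal F_j|\le k^L\,\frac{(j+2)(j+3)}{(L+2)(L+3)}\le\frac{42\,G_j^2\,k^L}{L^2}.$$
There are at most $|\mathcal F_j|/G_j$ groups at level $j$. That level thus takes at most $84k^{L+1}/L^2$ queries in expectation. Summing over the $L$ levels completes the proof. ∎

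### 7.2 Windows: Proof of Theorem 7

For the upper bound, round each length up to the next power of two, or to $n$ if that is smaller, and let the query ignore the extra rows. This at most doubles each rate and leaves at most $\lceil\log_2n\rceil+1$ samplers. The bound follows from Theorem 1.

For the attack, let $n=2^m$. An *interval of height $h$* is one of the $2^{m-h}$ aligned intervals of length $2^h$. Call a step *dyadic* if its vectors are supported in distinct intervals of a common height.

A window of length $\min(n,2^{h+1})$ contains the first height-$h$ interval that begins, cyclically, at or after the window's start. This interval is uniformly distributed. By Lemma 12, a dyadic step of height $h$ and multiplicity $G$ takes at most $2n/(G2^h)$ such queries in expectation. These read at most $4n/G$ rows in expectation.

It therefore suffices to find a complete plan of dyadic steps with weight at most $32n/(m+1)$. This is the case $h=0$ of the following claim. Its recursion is a truncated form of the transform behind Reed–Muller and polar codes [Ree54, Ari09].

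**Claim 15.** *Let $d=m-h+1$. Given one vector supported in each interval of height $h$, there is a plan of dyadic steps that spans these vectors and has weight at most $2^{m-h}\cdot32/d$.*

*Proof.* We use induction on $d$. If $d\le32$, make each vector a step by itself.

Otherwise, let $g=\lfloor\log_2(d/8)\rfloor$. Then $1\le g\le d/2$ and $8/d\le2^{-g}\le16/d$. For each $i\in[g]$ and each interval of height $h+i$, take the leftmost given vector in each of its two halves, and form their difference. For each $i$, use the inductive hypothesis to span these differences.

Inside an interval of height $h+g$, the pairs we used form a spanning tree on its $2^g$ given vectors. All differences among those vectors are thus spanned, and we can append them as one dyadic step of multiplicity $2^g$.

The total weight, divided by $2^{m-h}$, is at most
$$
\sum_{i=1}^g2^{-i}\frac{32}{d-i}+4^{-g}
\le\frac{32}d\Big(1-2^{-g}+\frac4d\Big)+4^{-g}
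\le\frac{32}d-2^{-g}\Big(\frac{16}d-2^{-g}\Big)
\le\frac{32}d.
$$
The first inequality uses $1/(d-i)\le(1+2i/d)/d$ for $i\le d/2$, together with $\sum_ii2^{-i}\le2$. The second uses $4/d\le2^{-g}/2$. ∎
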